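# Counting the Rounds of Large-Margin Learning with the Margin Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dagan and Feldman proved that halfspaces with margin $\gamma$ cannot be learned efficiently from one round of statistical queries or locally private messages, and asked whether a few rounds suffice. We give a negative answer for learners with query tolerance at least $\gamma^{3-\delta}$, and for private protocols with at most $\gamma^{-6+\delta}$ users. These learners need polynomially many rounds, even on noiseless data and with arbitrary hypotheses. The number of rounds is governed by the margin distribution. If all margins lie in $[\gamma,\kappa\gamma]$, then $\tilde O(\sqrt\kappa)$ rounds suffice at tolerance $\tilde\Omega(\kappa\gamma^2)$, and $\tilde\Omega(\sqrt\kappa)$ rounds are necessary down to tolerance $\kappa^3\gamma^3$. In particular, $\tilde O(\gamma^{-1/2})$ rounds always suffice at essentially the tolerance of the Perceptron.

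## 1 Introduction

Large-margin classifiers are trained by iterative algorithms. When the examples are held by many users, each iteration costs a round of communication, and deployed private systems can afford very few rounds [DF19]. This raises a basic problem: which property of the data determines the number of rounds?

Existing answers use the minimum margin $\gamma$. The Perceptron takes $O(\gamma^{-2})$ rounds, and accelerated methods take $\tilde O(\gamma^{-1})$ [LS13, FGV17]. Dagan and Feldman [DF20] prove that a single round requires exponentially many statistical queries (SQs) or private messages. They leave open whether a small number of rounds is enough.

In the study of generalization, the minimum margin has long been known to give an incomplete picture. Schapire et al. [SFBL98] explain boosting through the margin distribution, and Gao and Zhou [GZ13] single out its mean and variance. Lyu, Wang and Zhou [LWZ22] confine the margins of a deep network to a two-sided band. They use the upper edge of the band to control the size of the outputs, so that their capacity measure depends on the ratio of the two edges.

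In this paper, we apply that idea to round complexity. The upper edge bounds the second moment of the margin by its first moment, under every reweighting of the data. The number of rounds turns out to be the largest ratio of standard deviation to mean that the band permits. Our contributions are as follows.

***Lower bound.*** We construct separable distributions on which the standard deviation of the margin is $\Theta(k)$ times its mean, and on which $k$ rounds do not suffice. This answers the question of [DF20] for every tolerance $\gamma^{3-\delta}$. The range includes the tolerance $\Theta(\gamma)$ used by the Perceptron. We prove no lower bound for tolerance below $\gamma^3$.

***Optimization.*** We give a matching algorithm. It either finds a weak classifier or removes a little mass and greatly reduces the mean margin. The band then reduces the second moment as well.

Section 2 reviews related work and Section 3 fixes notation. Section 4 states the results and Section 5 proves them. Section 6 treats local privacy, and Section 7 concludes.

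## 2 Related work

Kasiviswanathan et al. [KLNRS11] relate local privacy to SQs and separate one round from two on an artificial class. Daniely and Feldman [DF19] show that one-round learning requires a large margin, and [DF20] shows that a large margin is not sufficient. Multi-round lower bounds for convex optimization [Nem94, STU17, DG19] assume oracles that reveal only local information. They do not cover general SQs or arbitrary classifiers.

Our lower bound borrows three ideas: a chain of hidden directions [Nem94], moment matching along a hidden direction [DKS17], and rare large margins that conceal typical small ones [DF20]. The new ingredient is a telescoping sequence that matches moments at every link of the chain while losing only a polynomial factor in the margin.

On the algorithmic side, ball acceleration finds a separator with $\tilde O(\gamma^{-2/3})$ linear-system solves, given exact access to the data [CJJ+20]. See [KOS26] for recent parallel algorithms that find a maximum-margin hyperplane. The second moment of the margin appears in the analysis of the second-order Perceptron [CCG05]. Our algorithm uses the extragradient method [Nem04] and boosting with capped weights [DW00]. Its trimming step is related to outlier removal [BFKV98] and hard-core measures [Imp95].

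## 3 Notations

Let $\mathcal D$ be a distribution of examples $(x,y)$, with $x$ in the Euclidean unit ball of $\mathbb R^d$ and $y\in\{\pm1\}$. Put $z=yx$. The error of a classifier $h$ is $\Pr_{\mathcal D}[h(x)\ne y]$. For a measure $\mu$, write $\mu[f]=\int f\,d\mu$.

An SQ with tolerance $\tau$ is a function $\phi(x,y)\in[-1,1]$. It is answered by an arbitrary number within $\tau$ of $\mathbb E_{\mathcal D}\phi$. An algorithm uses $R\ge1$ rounds if it submits $R$ batches of queries, each depending only on its own randomness and on answers to earlier batches. Its output may be any classifier.

The letter $c$ denotes small positive absolute constants. Tildes hide polylogarithmic factors in $1/\gamma$.

## 4 Rounds from the margin distribution

Subsection 4.1 introduces the margin band. Subsection 4.2 recalls the bounds based on the minimum margin, and Subsection 4.3 gives our results.

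### 4.1 Margin band assumption

**Assumption 4.1** (Margin band). Let $0<\gamma<1$ and $1\le\kappa\le1/\gamma$. There is $w^*$ with $\|w^*\|\le1$ whose margin $s=\langle w^*,z\rangle$ satisfies $\gamma\le s\le\kappa\gamma$ almost surely.

For $\kappa=1/\gamma$, this is the usual minimum margin assumption. For the band $[r-\theta,r+\theta]$ of [LWZ22] with $\lambda=\theta/r$, we have $\kappa=(1+\lambda)/(1-\lambda)$, the factor in their bound.

Every reweighting $\mu$ of $\mathcal D$ satisfies
$$\mu[s^2]\le\kappa\gamma\,\mu[s]. \tag{1}$$
By the Kantorovich inequality, the largest ratio of standard deviation to mean on this band is $(\kappa-1)/(2\sqrt\kappa)$, which is of order $\sqrt\kappa$.

### 4.2 Existing results

**Theorem 4.2** [BFKV98, FGV17]. With minimum margin $\gamma$, any constant error is achievable in $O(\gamma^{-2})$ rounds of $O(d)$ queries with tolerance $\Omega(\gamma)$.

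**Theorem 4.3** [DF20]. In some dimension $d=\mathrm{poly}(1/\gamma)$, a one-round learner with expected error $1/3$ needs either $\exp(\gamma^{-\Omega(1)})$ queries or tolerance $\exp(-\gamma^{-\Omega(1)})$.

These results do not exclude a two-round learner, even at tolerance $\Theta(\gamma)$.

### 4.3 Main results

We start with the algorithm. An accelerated method takes a number of steps proportional to the root mean square margin, divided by the accuracy sought. By (1), if the mean margin is at most $m$, then $O(\sqrt\kappa)$ steps give accuracy of order $\sqrt{\gamma m}$. The next lemma turns this accuracy into a new bound on the mean.

An *estimate under $\mu$* means an approximation of $\mu[\psi]$ to Euclidean error $\zeta:=\kappa\gamma^2/1024$, for a chosen map $\psi$ into a Euclidean unit ball.

**Lemma 4.4** (Trimming). Let $\mu$ be a reweighting of $\mathcal D$ with mass at most $1$, and suppose $\mu[s]\le m$, where $m\ge\gamma/16$. Put $m'=\sqrt{\gamma m}/4$ and let $\eta>0$. From $O(\sqrt\kappa)$ successive estimates under $\mu$, one can compute functions $h(x)\in[-1,1]$ and $\omega(z)\in[0,1]$ such that at least one of the following holds:

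1. $\mu[yh]>3\eta/4$;
2. $\mu[\omega s]\le m'$ and $\mu[1-\omega]\le\eta$.

The mean margin cannot fall far below $\gamma$. Repeating the lemma therefore yields a weak classifier, which we boost.

**Theorem 4.5** (Upper bound). Under Assumption 4.1, for every $\epsilon\in(0,1/2)$ there is a polynomial-time SQ algorithm with error at most $\epsilon$. It uses
$$O\big(\sqrt\kappa\,\log^5(2\kappa)\log(1/\epsilon)\big)\ \text{rounds},\qquad\text{tolerance }\ \Omega\big(\epsilon^2\kappa\gamma^2/\log^4(2\kappa)\big),$$
and $O(d^2)$ queries per round.

For the lower bound, we hide the label at the end of a chain of unknown directions. At each link, a small fraction of the examples cancels the mean of the next direction. This creates a correlation between the two directions, which much rarer examples with large margins cancel in turn.

**Definition 4.6** (Margin chain). Let $k\ge1$ and $K=16k$ satisfy $5K^3\gamma\le1$. Set
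$$p=1/K,\qquad H=K\sqrt{(1-p)/(1-p^3)},\qquad n=\lfloor K^{-3}\gamma^{-2}\rfloor .$$
Draw $k$ independent pairs
$$(A_t,B_t)=\begin{cases}(1,1)&\text{with probability }p,\\ (H,-H)&\text{with probability }p^3\quad(\text{a large pair}),\\ (0,0)&\text{otherwise.}\end{cases}$$
Put $a=\mathbb EA_1$, $\rho=\mathbb EB_1/a$, $B_0=0$ and $A_{k+1}=a$. For $1\le t\le k+1$, define
$$\Delta_t=A_t-B_{t-1}/\rho,\qquad \sigma_t^2=\operatorname{Var}\Delta_t,\qquad \xi_t=\frac{\Delta_t}{\sigma_t\sqrt n}.$$
Fix *keys* $v_1,\dots,v_{k+1}\in S^{n-1}$. Given the pairs, draw each $g_t$ independently and uniformly from $\{g\in S^{n-1}:\langle g,v_t\rangle=\xi_t\}$. Draw an independent uniform label $y$, and put
$$x=y\,(g_1,\dots,g_{k+1})/\sqrt{k+1}.$$
Let $\mathcal D$ be the law of $(x,y)$. Let $\mathcal D_t$ be the law obtained by replacing $g_{t+1},\dots,g_{k+1}$ with independent uniform points of $S^{n-1}$.

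The distribution $\mathcal D_t$ depends only on $v_1,\dots,v_t$. From now on, the keys are independent and uniform.

**Lemma 4.7** (Margins of the chain). The chain is well defined, has dimension at most $\gamma^{-2}$, and has minimum margin at least $\gamma$. For an integer $L\ge1$, let $\mathcal D'$ be $\mathcal D$ conditioned on having at most $L$ large pairs.

1. $\mathcal D'$ is within total variation distance $e^{-L}$ of $\mathcal D$. It satisfies Assumption 4.1 whenever $\kappa\ge4K^2L$.
2. If $(h,v_1,\dots,v_k)$ is independent of $v_{k+1}$, then $h$ has expected error at least $7/16$ under both $\mathcal D$ and $\mathcal D'$.

The next lemma says that a round reveals at most one more key.

**Lemma 4.8** (Hiding). Fix $t\le k$, keys $v_1,\dots,v_{t-1}$ and a query $\phi$. Regard $\Lambda=\mathbb E_{\mathcal D}\phi-\mathbb E_{\mathcal D_t}\phi$ as a function of the remaining keys. Then
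$$\|\Lambda\|_2\le1700\,K^6\gamma^3 .$$
Moreover, for every integer $L\ge3$ with $20LK^3\gamma\le1$,
$$\Pr\big[\,|\Lambda|>5000\,L^3K^6\gamma^3\,\big]\le2e^{-L}.$$

**Theorem 4.9** (Lower bound). Let $d\ge\gamma^{-2}$ and $\tau\le\gamma$. Suppose that an SQ algorithm uses $R$ rounds and at most $q$ queries with tolerance $\tau$. If its expected error is at most $1/3$ on every distribution satisfying Assumption 4.1, then
$$R\ \ge\ c\,\frac{\min\{\sqrt\kappa,\ (\tau/\gamma^3)^{1/6}\}}{\sqrt{\ln(2q/\tau)}} .$$

Substituting into Theorems 4.5 and 4.9 gives the following.

**Corollary 4.10.** Consider learning to expected error $1/3$ in dimension $\lceil\gamma^{-2}\rceil$, with $\mathrm{poly}(1/\gamma)$ queries.

1. If $\kappa^3\gamma^3\le\tau\le c\kappa\gamma^2/\log^4(2\kappa)$, the optimal number of rounds is $\tilde\Theta(\sqrt\kappa)$.
2. Under the minimum margin assumption alone, let $\tau=\gamma^{3-\delta}$ for fixed $\delta\in(0,2)$. As $\gamma\to0$, the optimal number of rounds is $\tilde\Omega(\gamma^{-\delta/6})$ and $\tilde O(\gamma^{-1/2})$.

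**Discussion.** Part 1 covers all $\kappa$ up to $\gamma^{-1/2}$, apart from logarithms. Two problems with the same minimum margin, dimension and tolerance can thus need a constant and a polynomial number of rounds, respectively. The lower bound allows unlimited computation, and remains polynomial with $\exp(\gamma^{-o(1)})$ queries. The classifier in Theorem 4.5 is a vote of clipped linear functions and need not be a halfspace.

## 5 Proofs

We first collect two published tools.

**Lemma 5.1** [FGV17]. The mean of a map into the unit ball of $\mathbb R^m$ can be estimated efficiently to Euclidean error $\zeta$, using one round of $2m$ queries with tolerance $\Omega(\zeta)$.

Consequently, if $\mu$ has a known density at most $D$ with respect to $\mathcal D$, an estimate under $\mu$ costs one round with tolerance $\Omega(\zeta/D)$.

**Lemma 5.2** (Spherical harmonics). Let $n\ge3$, let $\chi$ be a coordinate of a uniform point of $S^{n-2}$, and put
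$$P_i(\xi)=\mathbb E\big(\xi+\sqrt{-1}\,\chi\sqrt{1-\xi^2}\big)^i .$$

1. (Funk–Hecke and Laplace formulas [AH12].) A spherical harmonic $Y$ of degree $i$ has average $P_i(\xi)Y(v)$ on $\{g\in S^{n-1}:\langle g,v\rangle=\xi\}$.
2. (Hypercontractivity [Bec92], tensorized.) Let $F$ be a function on a product of spheres whose harmonic expansion has only terms of total degree $j$. Then $\|F\|_L\le(L-1)^{j/2}\|F\|_2$ for $L\ge2$.

In particular, $P_1(\xi)=\xi$ and $P_2(\xi)=(n\xi^2-1)/(n-1)$. Comparison with a Gaussian vector gives $\mathbb E|\chi|^j\le(2j/n)^{j/2}$ for $j\ge2$.

### 5.1 Proof of Lemma 4.4

Put $M=\kappa\gamma m$. Then $\mu[s^2]\le M$ by (1), and $\zeta\le M$. Since $m'\ge\gamma/16$ and $\kappa\gamma\le1$, we also have $\zeta\le m'/64$.

Let $\Sigma=\mu[zz^\top]$. One estimate gives a symmetric matrix $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|_F\le M$. The matrix $Q=(\hat\Sigma/M+2I)/4$ satisfies
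$$Q\succeq(\Sigma/M+I)/4,\qquad w^{*\top}Qw^*\le1 .$$
Set $\tilde z=Q^{-1/2}z$, $u^*=Q^{1/2}w^*$ and $G=2\sqrt M=8\sqrt\kappa\,m'$. Then
$$\|u^*\|\le1,\qquad\langle u^*,\tilde z\rangle=s,\qquad \mu[\langle u,\tilde z\rangle^2]\le G^2\|u\|^2\ \text{ for all }u .$$
For $0\le\omega\le1$, one estimate gives $\mu[\omega\tilde z]$ with error at most $e_0:=m'/32\le G$.

Let $\ell=m'/\eta$, and consider the bi-affine game
$$\Phi(u,\omega)=\mu\big[\omega\langle u,\tilde z\rangle+\ell(1-\omega)\big],\qquad\|u\|\le1,\quad0\le\omega\le1 .$$
Its operator $F(u,\omega)=(-\mu[\omega\tilde z],\ \langle u,\tilde z\rangle-\ell)$ is $G$-Lipschitz on $\mathbb R^d\times L_2(\mu)$. Let $\hat F$ be $F$ with its first component estimated. Let $\Pi$ be the projection onto the feasible set. It rescales $u$ and clips $\omega$ pointwise, so it needs no queries.

Starting from $X_0=0$, with step size $\nu=1/(2G)$, run $T=\lceil128\sqrt\kappa\rceil$ steps of
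$$Y_t=\Pi\big(X_{t-1}-\nu\hat F(X_{t-1})\big),\qquad X_t=\Pi\big(X_{t-1}-\nu\hat F(Y_t)\big).$$
For every feasible $X$, the two projections give
$$2\nu\langle\hat F(Y_t),X_t-X\rangle\le\|X_{t-1}-X\|^2-\|X_t-X\|^2-\|X_t-X_{t-1}\|^2,$$
$$2\nu\langle\hat F(X_{t-1}),Y_t-X_t\rangle\le\|X_t-X_{t-1}\|^2-\|Y_t-X_t\|^2-\|Y_t-X_{t-1}\|^2 .$$
Young's inequality and the Lipschitz bound give
$$2\nu\langle\hat F(Y_t)-\hat F(X_{t-1}),Y_t-X_t\rangle\le\tfrac12\|Y_t-X_{t-1}\|^2+8\nu^2e_0^2+\|Y_t-X_t\|^2 .$$
Add these three inequalities, average over $t$, and use $\|X\|^2\le2$. Replacing $\hat F$ by $F$ costs at most $2e_0$, so
$$\frac1T\sum_t\langle F(Y_t),Y_t-X\rangle\le\frac{2G}T+\frac{2e_0^2}G+2e_0\le\frac{m'}4 .$$
For $Y_t=(u_t,\omega_t)$ and $X=(u,\omega)$, the summand equals $\Phi(u,\omega_t)-\Phi(u_t,\omega)$. The average $(\bar u,\bar\omega)$ of the $Y_t$ therefore satisfies
$$\Phi(u^*,\bar\omega)\le\min_\omega\Phi(\bar u,\omega)+m'/4 .$$

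Let $h(x)$ be $\langle\bar u,Q^{-1/2}x\rangle/\ell$, clipped to $[-1,1]$. Then
$$\min_\omega\Phi(\bar u,\omega)=\mu[\min\{\langle\bar u,\tilde z\rangle,\ell\}]\le\ell\,\mu[yh].$$
If alternative 1 fails, we obtain $\mu[\bar\omega s]+\ell\,\mu[1-\bar\omega]\le m'$. Both terms are nonnegative, so $\bar\omega$ satisfies alternative 2. ∎

### 5.2 Proof of Theorem 4.5

The proof has two steps. We first build a weak learner and then boost it.

*Step 1.* Let $\mu_0$ be a reweighting of $\mathcal D$ with mass in $[1/2,1]$. Define
$$J=\lceil\log_2\log_2(16\kappa)\rceil,\qquad m_0=\kappa\gamma,\qquad m_{j+1}=\sqrt{\gamma m_j}/4,\qquad\eta_j=4^{j-J}.$$
Since $16m_j/\gamma=(16\kappa)^{2^{-j}}$, we have $m_j\ge\gamma/16$ and $m_J\le\gamma/8$.

For $j=0,\dots,J-1$, run the procedure of Lemma 4.4 on $(\mu_j,m_j,\eta_j)$. Call its output $(h_j,\omega_j)$, and put $\mu_{j+1}=\omega_j\mu_j$. The procedure is well defined even if $\mu_j[s]>m_j$.

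Suppose that $\mu_j[yh_j]\le3\eta_j/4$ for every $j$. By induction, $\mu_J[s]\le m_J\le\gamma/8$, and $\mu_J$ has mass at least $1/2-\sum_j\eta_j\ge1/6$. This contradicts $s\ge\gamma$.

Let $j$ be the first index at which the inequality fails. The mass removed before stage $j$ is at most $\sum_{i<j}\eta_i\le\eta_j/3$. Hence
$$\mu_0[yh_j]\ge\left(\tfrac34-\tfrac13\right)\eta_j\ge\tfrac5{12}4^{-J}.$$
Put $\beta=4^{-J-1}\ge1/(16\log_2^2(16\kappa))$. Then $\zeta\le1/(1024\kappa)\le\beta/3$. Estimate each $\mu_0[yh_j]$ and choose the largest. This gives $h$ with $\mu_0[yh]\ge\beta$, after $O(J\sqrt\kappa)$ estimates in total.

*Step 2.* Put $\bar W=6/(\epsilon\beta^2)$ and $W_0=1$. At step $i$, let $Z_i=\mathbb E_{\mathcal D}W_i$, and use one query to obtain $\hat Z_i\in[Z_i,Z_i+\epsilon/4]$. Stop if $\hat Z_i\le\epsilon/2$. Otherwise, $W_i\mathcal D/\hat Z_i$ has mass in $[1/2,1]$. Apply Step 1 to it, call the result $f_i$, and set
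$$W_{i+1}=\min\{\bar W,\ W_ie^{-\beta yf_i(x)}\}.$$
We have $\mathbb E[W_iyf_i]\ge\beta Z_i$. Since $e^{-r}\le1-r+2r^2/3$ for $|r|\le1/4$, it follows that $Z_{i+1}\le(1-\beta^2/3)Z_i$. The process stops within $O(\beta^{-2}\log(1/\epsilon))$ steps, and $\sum_iZ_i\le3/\beta^2$.

Output the sign of $\sum_if_i$. By Markov's inequality, the examples whose weight ever reaches $\bar W$ have probability at most $\sum_iZ_i/\bar W\le\epsilon/2$. Any other misclassified example has final weight at least $1$, so these also have probability at most $\epsilon/2$.

All densities used are at most $12/(\epsilon\beta)^2$. By Lemma 5.1, tolerance $\Omega(\epsilon^2\beta^2\zeta)$ suffices. The number of rounds is $O(J\sqrt\kappa\,\beta^{-2}\log(1/\epsilon))$, and each uses $O(d^2)$ queries. ∎

### 5.3 Proof of Lemma 4.7

We have $H\le K$, $a=p+p^3H$ and $\mathbb EB_1=p-p^3H$. Thus
$$p\le a\le p+p^2,\qquad 1\ge\rho\ge1-2p\ge7/8,\qquad\rho^{k+1}\ge3/4 .$$
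The choices of $H$ and $\rho$ give
$$\operatorname{Cov}(A_1,B_1)=p(1-p)-p^3(1-p^3)H^2=0,\qquad\mathbb E\Delta_t=0\quad(t\ge2). \tag{2}$$
Both $A_1$ and $B_1$ have second moment in $[2p-p^2,2p]$, so their variances lie in $[p,2p]$. It follows that $p\le\sigma_t^2\le5p$ and $|\Delta_t|\le3K$.

Put $\vartheta=3\sqrt{K^3/n}$. Since $n\ge K^{-3}\gamma^{-2}/2$,
$$|\xi_t|\le\vartheta\le5K^3\gamma\le1,\qquad\mathbb E\xi_t^2\le2/n,\qquad\vartheta/n\le10K^6\gamma^3. \tag{3}$$
So the chain is well defined, and its dimension is $(k+1)n\le\gamma^{-2}$.

The vector $w=(\rho^t\sigma_tv_t)_{t\le k+1}/\sqrt{5p(k+1)}$ has norm at most $1$. Its margin telescopes:
$$\langle w,z\rangle=\frac{\sum_{t\le k+1}\rho^t\Delta_t}{(k+1)\sqrt{5pn}}=\frac{\rho^{k+1}a+\sum_{t\le k}\rho^t(A_t-B_t)}{(k+1)\sqrt{5pn}}. \tag{4}$$
Because $A_t\ge B_t$, the numerator is at least $3p/4$. Together with $k+1\le K/8$, this gives $\langle w,z\rangle\ge(K^3n)^{-1/2}\ge\gamma$. The numerator has mean $\Theta(1/k)$ and variance $\Theta(1)$, which gives the ratio $\Theta(k)$ announced in Section 1.

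*Part 1.* More than $L$ large pairs occur with probability at most $(kp^3)^L\le e^{-L}$. Otherwise, the numerator in (4) lies in $[3p/4,\ 2p+2KL]$. The ratio of these endpoints is at most $4K^2L$. Scale $w$ down so that the lower endpoint corresponds to margin $\gamma$.

*Part 2.* All pairs are $(0,0)$ with probability at least $1-2kp=7/8$, under either distribution. Condition on this event and on $(h,v_1,\dots,v_k)$. For $t\le k$, the block $g_t$ is uniform on the equator of $v_t$. After averaging over $v_{k+1}$, the last block is uniform on the sphere. The law of $(g_1,\dots,g_{k+1})$ is then invariant under negation, so $x$ is independent of $y$. The conditional error is $1/2$. ∎

### 5.4 Proof of Lemma 4.8

Let $\mathcal G$ consist of $y$ and $(A_u,B_u,g_u)_{u<t}$. Its law does not depend on $v_t,\dots,v_{k+1}$.

Given $\mathcal G$, the query is a function $\psi(g_t,\dots,g_{k+1})$ bounded by $1$. Expand it as $\psi=\sum_{\mathbf i}\psi_{\mathbf i}$, where $\mathbf i=(i_t,\dots,i_{k+1})$ lists the harmonic degrees in the blocks. By Lemma 5.2(1),
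$$\Lambda=\mathbb E_{\mathcal G}\sum_{\mathbf i\in I}b_{\mathbf i}\,\psi_{\mathbf i}(v_t,\dots,v_{k+1}),\qquad b_{\mathbf i}=\mathbb E\Big[\prod_{u\ge t}P_{i_u}(\xi_u)\ \Big|\ \mathcal G\Big].$$
Here $I$ contains the indices with $i_u>0$ for some $u>t$. The remaining terms are exactly those of $\mathbb E_{\mathcal D_t}\phi$.

*Degrees one and two.* We claim that $b_{\mathbf i}=0$ for every $\mathbf i\in I$ of total degree at most $2$.

- For $u>t$, the variable $\xi_u$ is independent of $\mathcal G$, with mean $0$ and second moment $1/n$. So $P_1(\xi_u)$ and $P_2(\xi_u)$ have conditional mean zero.
- For $t\le u'\le u-2$, the variable $\xi_u$ is independent of $(\mathcal G,\xi_{u'})$. So $\mathbb E[\xi_{u'}\xi_u\mid\mathcal G]=0$.
- For $t\le u\le k$, the variable $\Delta_{u+1}$ is centered and independent of $(\mathcal G,B_{u-1})$. By (2),
$$\mathbb E[\Delta_u\Delta_{u+1}\mid\mathcal G]=\mathbb E[A_u\Delta_{u+1}]=-\operatorname{Cov}(A_u,B_u)/\rho=0 .$$

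These cases prove the claim.

*Higher degrees.* Let $\chi_u$ be independent copies of $\chi$, and put $r_u=\min\{1,|\xi_u|+|\chi_u|\}$. The formula for $P_i$ gives $|P_i(\xi_u)|\le\mathbb E_{\chi_u}r_u^i$. By Hölder's inequality, every $\mathbf i$ of total degree at least $j$ satisfies
$$|b_{\mathbf i}|\le C_j:=\max_{u\ge t}\mathbb E[r_u^j\mid\mathcal G].$$
Only the term $u=t$ depends on $\mathcal G$, so $\mathbb EC_j\le2\max_u\mathbb Er_u^j$. Using (3) and $2/n\le\vartheta^2$, we obtain for $3\le j\le L$
$$\mathbb EC_j\le2^j\Big(\frac2n\vartheta^{j-2}+\Big(\frac{2L}n\Big)^{j/2}\Big)\le\frac{16L}n\big(2\vartheta\sqrt L\big)^{j-2}. \tag{5}$$

Let $\Lambda_j$, $\Lambda_{<j}$ and $\Lambda_{\ge j}$ be the parts of $\Lambda$ with the indicated total degrees. Parseval's identity and Minkowski's inequality bound both $\|\Lambda_j\|_2$ and $\|\Lambda_{\ge j}\|_2$ by $\mathbb EC_j$.

Since $\Lambda=\Lambda_{\ge3}$, taking $j=L=3$ gives $\|\Lambda\|_2\le170\,\vartheta/n$. By (3), this is the first assertion.

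For the second assertion, the hypothesis gives $\vartheta L\le1/4$. Lemma 5.2(2) and (5) yield
$$\|\Lambda_{<L}\|_L\le\frac{16L^2}n\sum_{j\ge3}(2\vartheta L)^{j-2}\le\frac{64L^3\vartheta}n,\qquad\|\Lambda_{\ge L}\|_2\le\frac{256L^3\vartheta}n\,2^{-L}.$$
Apply Markov's inequality to the $L$-th moment of the first part and the second moment of the other. Except with probability $e^{-L}+4^{-L}$, we have $|\Lambda|\le(64e+256)L^3\vartheta/n\le500L^3\vartheta/n$. Now use (3). ∎

### 5.5 Proof of Theorem 4.9

Put $L=\lceil\ln(64q/\tau)\rceil$, and suppose that the claimed bound fails. Take $k=R$. If $c$ is small enough, then
$$4K^2L\le\kappa,\qquad5000L^3K^6\gamma^3\le\tau/2,\qquad20LK^3\gamma\le1 .$$
The last inequality follows from the second and $\tau\le\gamma$. Use the distribution $\mathcal D'$ of Lemma 4.7, padded with zeros to dimension $d$.

Fix the algorithm's randomness. In the *ideal run*, every query $\phi$ of round $t$ is answered by $\mathbb E_{\mathcal D_t}\phi$. By induction, the queries of round $t$ depend only on $v_1,\dots,v_{t-1}$, and the output depends only on $v_1,\dots,v_k$. By Lemma 4.7, its expected error is at least $7/16$.

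By Lemma 4.8 and a union bound, all ideal answers are within $\tau/2$ of $\mathbb E_{\mathcal D}\phi$, except with probability $2qe^{-L}\le1/32$. Also $|\mathbb E_{\mathcal D}\phi-\mathbb E_{\mathcal D'}\phi|\le2e^{-L}\le\tau/2$.

Consider the oracle for $\mathcal D'$ that gives the ideal answer whenever it is valid, and the exact answer otherwise. With probability at least $31/32$, it reproduces the ideal run. The expected error is therefore at least $7/16-1/32>1/3$. Averaging over the algorithm's randomness, some choice of keys contradicts the hypothesis. ∎

## 6 Learning with local privacy

An $\alpha$-private randomizer maps an example to a random message. The probability of each set of messages may change by a factor of at most $e^\alpha$ when the example changes.

We consider protocols in which $N$ users hold independent examples and each user speaks once. The randomizers of a round may depend on all messages from earlier rounds.

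In dimension $d=\lceil\gamma^{-2}\rceil$, private stochastic gradient descent on the hinge loss reaches constant error with $O(d/(\alpha\gamma)^2)=O(\alpha^{-2}\gamma^{-4})$ users [DJW13]. Even substantially more users do not remove the need for many rounds.

**Theorem 6.1.** Let $\alpha\le1$, $d\ge\gamma^{-2}$ and $N\ge(\alpha\gamma)^{-2}$. Suppose that an $R$-round protocol has expected error at most $1/3$ on every distribution with minimum margin $\gamma$. Then
$$R\ge c\,(\alpha^2N\gamma^6)^{-1/12}.$$
In particular, with $\alpha^{-2}\gamma^{-6+\delta}$ users, $0<\delta\le4$, it needs $\Omega(\gamma^{-\delta/12})$ rounds.

*Proof.* Suppose that the bound fails, and take $k=R$. For small $c$, the assumption on $N$ gives $5K^3\gamma\le1$, so the chain is defined.

In the ideal run, users in round $t$ draw their examples from $\mathcal D_t$. The randomizers of that round, together with $v_1,\dots,v_{t-1}$, are independent of the remaining keys. By Lemma 4.7, the ideal output has expected error at least $7/16$.

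Fix a randomizer of round $t$, and let $\pi$ be its message law on some fixed input. On input $(x,y)$, its message $o$ has density $\phi_o(x,y)\in[e^{-\alpha},e^\alpha]$ with respect to $\pi$. Thus $(\phi_o-1)/(2\alpha)$ is a valid query.

Bound the Kullback–Leibler divergence of the ideal message from the real one by their $\chi^2$ divergence, and average over $v_t,\dots,v_{k+1}$. By Lemma 4.8, the result is at most
$$e\int\mathbb E_v\big(\mathbb E_{\mathcal D}\phi_o-\mathbb E_{\mathcal D_t}\phi_o\big)^2\,d\pi(o)\le4e\alpha^2(1700K^6\gamma^3)^2 .$$
By the chain rule, the ideal joint law of keys and transcript has divergence $O(\alpha^2NK^{12}\gamma^6)$ from the real one. For small $c$, this is at most $1/200$. Pinsker's inequality bounds the total variation distance by $1/20$. The real expected error is then at least $7/16-1/20>1/3$, a contradiction. ∎

## 7 Conclusion

The two-sided margin band of [LWZ22] controls round complexity. It gives an algorithm with $\tilde O(\sqrt\kappa)$ rounds, and this is optimal for tolerances between $\kappa^3\gamma^3$ and roughly $\kappa\gamma^2$. As a consequence, SQ learners with tolerance $\gamma^{3-\delta}$ and private protocols with $\gamma^{-6+\delta}$ users need polynomially many rounds.

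Our lower bounds match two moments only. They do not cover finer tolerances, larger samples, or protocols that query a user repeatedly. When the band is unrestricted and the tolerance is $\tilde\Theta(\gamma)$, we place the exponent of $1/\gamma$ between $1/3$ and $1/2$ but do not determine it.

## References

- [AH12] K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction.* Springer, 2012.
- [Bec92] W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS*, 1992.
- [BFKV98] A. Blum, A. Frieze, R. Kannan and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
- [CCG05] N. Cesa-Bianchi, A. Conconi and C. Gentile. A second-order Perceptron algorithm. *SIAM J. Comput.*, 2005.
- [CJJ+20] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
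- [DF19] A. Daniely and V. Feldman. Locally private learning without interaction requires separation. *NeurIPS*, 2019.
- [DF20] Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
- [DG19] J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.
- [DJW13] J. Duchi, M. Jordan and M. Wainwright. Local privacy and statistical minimax rates. *FOCS*, 2013.
- [DKS17] I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- [DW00] C. Domingo and O. Watanabe. MadaBoost: a modification of AdaBoost. *COLT*, 2000.
- [FGV17] V. Feldman, C. Guzmán and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.
- [GZ13] W. Gao and Z.-H. Zhou. On the doubt about margin explanation of boosting. *Artificial Intelligence*, 2013.
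- [Imp95] R. Impagliazzo. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.
- [KLNRS11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.
- [KOS26] I. Karmarkar, L. O'Carroll and A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.
- [LS13] P. Long and R. Servedio. Algorithms and hardness results for parallel large margin learning. *JMLR*, 2013.
- [LWZ22] S.-H. Lyu, L. Wang and Z.-H. Zhou. Improving generalization of deep neural networks by leveraging margin distribution. *Neural Networks*, 2022. arXiv:1812.10761.
- [Nem94] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- [Nem04] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.
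- [SFBL98] R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.*, 1998.
- [STU17] A. Smith, A. Thakurta and J. Upadhyay. Is interaction necessary for distributed private learning? *IEEE S&P*, 2017.
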